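\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\MLP}{MLP}

\title{Individualization refinement with component recursion\\ is polynomial on vortex-free graph classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualization refinement (IR) underlies practical graph isomorphism solvers and makes message passing neural networks universal, but its search trees can be exponentially large.
We prove that IR with component recursion and a suitable cell selector has trees of polynomial size on every vortex-free class.
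These classes consist of clique-sums of graphs that have bounded genus after deleting boundedly many vertices. They include planar graphs, graphs of bounded genus or bounded treewidth, and $K_7$-minor-free graphs.
The only refinement is color refinement, nothing is pruned, and the selector, which depends on the class, reads only the quotient graph of the current coloring.
It follows that on these classes a universal network can be ensembled exactly, component by component, with polynomially many evaluations.
It also follows that individualizing a constant number of vertices and refining produces a balanced separator.
Our exponents are very large, and general minor-closed classes remain open.
\end{abstract}

\section{Introduction}
Message passing neural networks (MPNNs) cannot separate graphs that color refinement fails to separate \citep{xu,morris}. There are two classical remedies. One is to pass to the higher-dimensional Weisfeiler-Leman (WL) algorithm. The other is to keep color refinement and to individualize vertices, as isomorphism solvers do \citep{mckay}.

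\citet{franks} argue for the second remedy. Their individualization refinement node initialization (IRNI) marks the vertices met on a random walk down an individualization refinement (IR) tree, and they find that averaging over many walks improves predictions. They also show that with a well-chosen cell selector, four individualizations suffice on 3-connected planar graphs. On that class the tree has polynomial size, so the average can be computed exactly.

How far can individualization replace dimension at polynomial cost? Higher-dimensional WL identifies the graphs of every proper minor-closed class \citep{grohe}. For IR we know of no comparable guarantee, even for all planar graphs. On general graphs there is an exponential lower bound \citep{ns}.

We study this question for IR with \emph{component recursion} \citep{goldberg,junttila}: once the vertices with a unique color separate the graph, the parts are processed independently. Let $\mathcal V_k$ be the class of graphs that have a tree decomposition in which every torso has Euler genus at most $k$ after deleting at most $k$ vertices. We call a class \emph{vortex-free} if it is contained in some $\mathcal V_k$. This allows all ingredients of the graph minor structure theorem other than vortices.

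\paragraph{Our contributions.}
For each fixed $k$ we construct a cell selector $\Sel_k$. It runs in polynomial time and sees only the sizes of the color classes and which classes are adjacent. For graphs in $\mathcal V_k$ with $n$ vertices we prove the following.
\begin{itemize}
\item With color refinement, $\Sel_k$ and component recursion, the IR tree has $n^{O_k(1)}$ nodes, and every root-to-leaf path individualizes $O_k(\log n)$ vertices (Theorem~\ref{th:main}). No pruning by invariants or automorphisms is used.
\item Averaging over individualizations separately in each component gives a network that is deterministic, exactly invariant and universal, and that evaluates an MPNN $n^{O_k(1)}$ times (Corollary~\ref{cor:gnn}). We do not bound the width of this network.
\item There are $O_k(1)$ vertices such that, after individualizing them and applying color refinement once, the vertices with a unique color form a balanced separator (Corollary~\ref{cor:sep}). The separator itself may have to contain $\Omega(\sqrt n)$ vertices, as in a grid.
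\end{itemize}

\paragraph{Why color refinement suffices.}
Suppose that $u$ and $v$ have the same color, and send an electric current from $u$ to $v$. The potential vanishes on all individualized vertices. Its positive and negative parts are connected, and every other vertex that touches one of them touches both. A third connected set that reaches many such vertices completes a $K_{3,p}$ minor, which a fixed surface does not admit for large $p$. Our selector creates this third set, so the potential is confined behind a small separator. If $u$ lies deep in a planar part of the graph, confinement is impossible as well. Hence refinement must break the graph apart.

This explains the logarithmic depth. For polynomial size we must also control the branching. We show that color classes of bounded size suffice unless all classes are large, and that in this case the components shrink fast enough to pay for the branching.

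\section{Related Work}
\citet{babai} asked for the worst-case complexity of IR algorithms. \citet{miyazaki} had given an exponential lower bound for one implementation. \citet{ns} proved the bound $2^{\Omega(n)}$ for all refinements, selectors and invariants that are realizable by WL of fixed dimension, and they note that component recursion does not help on their graphs. This matches the upper bound of \citet{goldberg}. Our selector is realizable by color refinement. \citet{kn} study the individualization depth of IR trees with component splitting, which they call WL depth, and bound it linearly in the order and in the vertex cover number. In their terms, we show that the 1-WL depth is $O_k(\log n)$ on $\mathcal V_k$.

Isomorphism of graphs with an excluded minor has long been known to be in polynomial time, by group theory \citep{ponomarenko} and later by higher-dimensional WL \citep{grohe}. For planar graphs dimension three suffices \citep{kps}, and a recent preprint lowers this to two \citep{garcia}. What is new here is that IR achieves a polynomial bound. In machine learning, complete architectures for planar graphs have been built on explicit decompositions \citep{plane}, and nested individualization has been studied by \citet{soeteman}. One individualized vertex lets color refinement distinguish connected outerplanar graphs \citep{coste}.

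Our proof builds on three earlier ideas. \citet{kps} use the spring embedding of \citet{tutte} to show that fixing three vertices on a face makes a 3-connected planar graph discrete. Our potentials continue this idea, and deriving $K_{3,3}$ from the signs of a vector follows \citet{holst}. \citet{gnw} and \citet{neuen} show that excluded minors force small color classes, which they then process with permutation groups. Lemma~\ref{lem:anchor} is in this spirit. Finally, our rank function is a weighted version of the one associated with a tangle \citep{rs}.

\section{Background}

\subsection{Graphs and Colorings}
Graphs are finite and simple. We identify a vertex set with the subgraph it induces. We write $N(B)$ for the set of vertices outside $B$ with a neighbor in $B$, and $N[B]=B\cup N(B)$. A subscript indicates the ambient graph. A \emph{coloring} of (part of) an $n$-vertex graph assigns to each vertex a number in $\{1,\dots,n\}$. Its nonempty color classes are \emph{cells}, and cells of size one are \emph{singletons}. It is \emph{discrete} if all cells are singletons. The \emph{quotient graph} has the cells as vertices, weighted by their sizes, and two distinct cells are adjacent if some edge joins them. The \emph{density} of a set $B$ in a cell $C$ is $d_B(C)=|B\cap C|/|C|$.

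\subsection{Color Refinement}
A coloring is \emph{equitable} if, for all cells $C$ and $D$, the vertices of $C$ have equally many neighbors in $D$. This property survives restriction to a union of cells and to a connected component. For a vertex sequence $\nu$, let $\CR(G,\pi,\nu)$ be the coarsest equitable refinement of $\pi$ in which the vertices of $\nu$ are singletons. It can be computed in polynomial time with isomorphism-invariant color names \citep{mckay}.

\begin{lemma}\label{lem:lift}
Let $C_0,\dots,C_\ell$ be a path in the quotient graph of an equitable coloring. There is a random path $x_0,\dots,x_\ell$ in the graph, called a \emph{lift}, such that each $x_i$ is uniform in $C_i$. Consequently, every vertex set $B$ satisfies
\[ d_B(C_0)\le d_B(C_\ell)+\sum_{i=1}^{\ell} d_{N(B)}(C_i). \]
\end{lemma}
\begin{proof}
Choose $x_0$ uniformly and let $x_{i+1}$ be a uniform neighbor of $x_i$ in $C_{i+1}$. Equitability keeps the distributions uniform. A path that starts in $B$ ends in $B$ or visits $N(B)$.
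\end{proof}

\begin{lemma}\label{lem:potential}
Let $u\ne v$ lie in one cell of an equitable coloring of a connected graph. There is a real function $\varphi$ on the vertices that sums to zero on every cell and satisfies
\[ \sum_{y\in N(x)}\bigl(\varphi(x)-\varphi(y)\bigr)=\mathbf 1_{x=u}-\mathbf 1_{x=v}\qquad\text{for all }x. \]
The sets $V^+=\{\varphi>0\}$ and $V^-=\{\varphi<0\}$ are connected and contain $u$ and $v$, respectively.
\end{lemma}
\begin{proof}
The Laplacian is symmetric and preserves the space of functions that are constant on cells. So it preserves the orthogonal complement, which consists of the functions with zero sum on every cell. Its kernel consists of the constant functions, so it is invertible on this complement. This gives $\varphi$, and $\varphi$ takes both signs. Summing the equation over a component of $V^+$ gives a positive left side, so that component contains $u$. The argument for $V^-$ is symmetric.
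\end{proof}

\subsection{Vortex-Free Graphs}
The \emph{torso} of a bag in a tree decomposition arises by turning its intersections with neighboring bags into cliques. Clearly $\mathcal V_k$ contains the graphs of Euler genus at most $k$ and those of treewidth less than $k$. \citet[Theorem~7]{tw} prove that excluding any fixed minor of a so-called shallow vortex grid yields a vortex-free class. They also show that $K_7$ is such a minor.

We use two known results on grids. The rows and columns of a grid minor are the corresponding unions of branch sets. The first result is the grid theorem for tangles, since the assignment $\beta$ in it defines a tangle of order $f$.

\begin{lemma}[\citet{rs,rst}]\label{lem:grid}
For every $w$ there is an $f\ge w$ with the following property. Suppose each set $Y$ of at most $3f$ vertices of a graph $H$ is assigned a component $\beta(Y)$ of $H-Y$, such that $Y\subseteq Y'$ implies $\beta(Y')\subseteq\beta(Y)$. Then $H$ has a $w\times w$ grid minor such that, whenever $|Y|<w$, all rows and columns that avoid $Y$ lie in $\beta(Y)$.
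\end{lemma}

\begin{lemma}[\citet{grs}]\label{lem:disc}
For all $k$ and $t\ge2$ there is a $w\ge t$ with the following property. In every embedding of the $w\times w$ grid in a surface of Euler genus at most $k$, some $t\times t$ subgrid lies in a closed disc bounded by its outer cycle.
\end{lemma}

Let $A$ and $U$ be disjoint vertex sets of $G$. A \emph{flap} is a component of $G-(A\cup U)$, and its \emph{attachment set} is its neighborhood in $U$. Let $\Sigma$ be the graph obtained from $U$ by turning every attachment set into a clique. Obtain $\Sigma^*$ from $\Sigma$ by adding, for each distinct attachment set, one \emph{star vertex} adjacent to exactly that set. If a connected subset of $G-A$ meets $U$, then its intersection with $U$ is connected in $\Sigma$. We put
\[ a=4k+4,\qquad c=a+6k+6. \]

\begin{lemma}\label{lem:center}
For $G\in\mathcal V_k$ and $X\subseteq V(G)$ there is a pair $(A,U)$, called a \emph{center} for $X$, with the following properties: $|A|\le a$, every flap contains at most half of $X$ and has at most three attachments, and $\Sigma^*$ has Euler genus at most $k$.
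\end{lemma}
\begin{proof}
Consider the pairs $(A,U)$ for which every flap contains at most half of $X$ and the Euler genus $g$ of $\Sigma$ satisfies $g\le k$ and $|A|+3g\le4k$. One exists, because every tree decomposition has a bag whose deletion leaves at most half of $X$ in each component. Choose one with $|U|$ minimum. If $|U|\le4$, then $(A\cup U,\emptyset)$ is a center. So assume $|U|>4$.

Suppose $\Sigma-Q$ is disconnected for a possibly empty clique $Q$. Each component of $G-(A\cup Q)$ meets at most one component of $\Sigma-Q$. If one of them contains more than half of $X$, it is not a flap, and we let $U_1$ be the component of $\Sigma-Q$ that it meets. Otherwise let $U_1$ be any component. Replace $U$ by $U_1\cup Q$. Every new flap contains at most half of $X$ and attaches within $Q$, so the new $\Sigma$ is a subgraph of the old one. This contradicts minimality.

Now embed $\Sigma$ in a surface of Euler genus $g$ and let $Q$ be a triangle. If $Q$ is noncontractible, cutting along it shows that the connected graph $\Sigma-Q$ has smaller Euler genus. Moving $Q$ to $A$ then contradicts minimality. So $Q$ bounds a disc, and $\Sigma-Q$ lies on one side of $Q$. If it lies inside the disc, then $\Sigma$ is planar and the surface is the sphere. In either case $Q$ bounds a face that is a disc.

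In particular $\Sigma$ contains no $K_4$, whose four faces would make up the whole surface. So attachment sets have size at most three. We draw the star vertex of a triangle in its face, and every other star vertex next to its attachment set.
\end{proof}

\begin{lemma}\label{lem:three}
Let $(A,U)$ be a center for $X$. Let $T_1,T_2,T_3,P_1,\dots,P_r$ be disjoint connected subsets of $G-A$ such that every $P_j$ is adjacent to every $T_i$, and let $p_j\in P_j$. Then there is a set $Y$ of at most $c$ vertices such that no $p_j$ lies in a component of $G-Y$ that contains more than half of $X$.
\end{lemma}
\begin{proof}
Suppose some $T_i$ lies in a flap. At most three $P_j$ meet the attachment set of this flap, and all others lie in the flap. Let $Y$ consist of $A$, the attachment set and the at most three exceptional $p_j$.

Otherwise every $T_i\cap U$ is nonempty and connected in $\Sigma^*$. If $P_j$ meets $U$, then $P_j\cap U$ is connected and adjacent to all three of these sets. If $P_j$ lies in a flap, the star vertex of that flap is adjacent to all three. By Euler's formula, $\Sigma^*$ has no $K_{3,2k+3}$ minor. So there are at most $2k+2$ such sets and distinct star vertices in total. Let $Y$ consist of $A$, the $p_j$ of the first kind, and the attachment sets that occur for the second kind.
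\end{proof}

\section{Individualization Refinement with Component Recursion}
We first define the recursion tree and the selector. We then analyze the selector's rules, and finally bound the size of the tree and draw consequences.

\subsection{Recursion Trees}
Fix a colored input graph $G$. A \emph{call} consists of a vertex set $X$ and a coloring $\pi$ of $X$. It has one or more \emph{branches}, each a sequence $\nu$ of vertices of $X$. In branch $\nu$ we compute $\pi_\nu=\CR(X,\pi,\nu)$ and delete its singletons. We then make one call on each remaining component, colored by the restriction of $\pi_\nu$. The \emph{recursion tree} has the calls and branches as its nodes.

The root call is the input graph. All other calls are connected and equitably colored. The root, and every call that has a singleton, has the empty sequence as its only branch. The remaining calls are \emph{pieces}. For a piece, the selector does one of two things. It may return a cell, and then the branches are the single vertices of this cell. Or it may return a \emph{batch}, which is a nonempty union of cells, and then the branches are all orderings of the batch. Our batches have bounded size, so a batch abbreviates boundedly many ordinary individualization steps.

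By induction, each vertex outside a piece $X$ is adjacent to all or none of the vertices of any given cell of $X$. A \emph{frame} of $X$ is a set $F$ with $X\subseteq F\subseteq V(G)$, colored by the cells of $X$ and by singletons on $F\setminus X$. This coloring is equitable.

\subsection{The Cell Selector}
\paragraph{Constants.}
Let $w$ be given by Lemma~\ref{lem:disc} for $k$ and $t=6c+3$, and let $f$ be given by Lemma~\ref{lem:grid} for $w$. Put
\begin{gather*}
b=100a^2+40c,\qquad m_0=3f+b(c+1),\qquad m=m_0+ab,\\
R_0=40m+1,\qquad R=20R_0,\qquad M=4R^2,\qquad \theta=RM.
\end{gather*}

\paragraph{Cuts and ranks.}
Consider an equitably colored graph and a reference set $X$. A \emph{cut} is a union of cells, and its size is its number of vertices. The \emph{regions} of a cut are the components of the quotient graph after deleting the cut. We view them as vertex sets. A region is \emph{big} if it contains more than half of $X$.

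Suppose every cut $Z$ of size at most $s$ has a big region $\beta(Z)$. The \emph{rank} of a union of cells $W$ is the least size of such a cut with $\beta(Z)\cap W=\emptyset$, and $\infty$ if there is none. A cut that attains the rank is \emph{optimal} for $W$.

\begin{lemma}\label{lem:rank}
The rank has the following properties.
\begin{enumerate}
\item[(i)] The rank of a union is at most the sum of the ranks, if this sum is at most $s$.
\item[(ii)] An optimal cut $Z$ equals $N(\beta(Z))$ and has rank $|Z|$.
\item[(iii)] If $W$ has rank at least $r$ and $2r\le s$, then so does a union of at most $r$ cells of $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds since $\beta(Z\cup Z')\subseteq\beta(Z)\cap\beta(Z')$. For (ii), let $Z$ be optimal for $W$. The cut $N(\beta(Z))\subseteq Z$ has the same big region as $Z$. Moreover, a big region that avoids $Z$ lies in $\beta(Z)$ and hence avoids $W$.

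For (iii), let $W'\subseteq W$ have rank $p<r$. We show that adding some cell of $W$ increases the rank. Let $Z_1,Z_2$ be optimal for $W'$, with big regions $\beta_1,\beta_2$. These regions intersect, so $\beta_1\cup\beta_2$ is the big region of its neighborhood. It avoids $W'$, so $|N(\beta_1\cup\beta_2)|\ge p$. As $|N(\cdot)|$ is submodular, $Z=N(\beta_1\cap\beta_2)$ has size at most $p$. The set $\beta_1\cap\beta_2$ is a union of regions of $Z$ and contains $\beta(Z_1\cup Z_2)$, so it contains $\beta(Z)$. If no cell of $W$ increased the rank, we could combine the corresponding cuts in this way and conclude that $W$ has rank at most $p$.
\end{proof}

A piece $X$ is \emph{unbreakable} if every cut of size at most $\theta$ has a region with more than $0.9|X|$ vertices. This implies $|X|>\theta$. For an unbreakable piece, ranks with reference set $X$ and $s=\theta$ are defined in every frame $F$. We denote them by $\rho_F$. Intersecting a cut with $X$ shows $\rho_X(W)\le\rho_F(W)$ for $W\subseteq X$. An unbreakable piece is \emph{thin} if $\rho_X(C)\le b$ for each of its cells $C$.

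\begin{lemma}\label{lem:hub}
A thin piece $X$ has a cut $Z$ with $R\le\rho_X(Z)=|Z|\le R+b$, together with sets $L\subseteq Z$ and $T\subseteq X\setminus(\beta(Z)\cup L)$, such that $|Z\setminus L|\le b$, the set $T$ has at most $b$ components, and every vertex of $L$ has a neighbor in $T$.
\end{lemma}
\begin{proof}
An optimal cut for any cell is nonempty, since $X$ is connected. So some cell $C_1$ has size at most $b$. List the cells as $C_1,C_2,\dots$ by breadth-first search in the quotient graph. Let $W=C_1\cup\dots\cup C_j$ be the shortest prefix of rank at least $R$. It exists since $\rho_X(X)=\infty$. By thinness, $j\ge2$ and $\rho_X(W)\le R+b$. Let $Z$ be optimal for $W$.

Let $C_i$ be the parent of $C_j$ in the search, and put $L=Z\setminus C_i$. Lemma~\ref{lem:rank} gives $|Z|=\rho_X(Z)\le|L|+b$. All neighbors of $C_1,\dots,C_{i-1}$ lie in $W$, so these cells are not in $Z=N(\beta(Z))$. Hence $C_1,\dots,C_i$ lie in one component of the quotient graph minus $\beta(Z)\cup L$. Let $T$ be the union of the cells of this component. Every component of $T$ meets $C_1$, so there are at most $b$ of them.

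Let $D$ be a cell of $L$. Every cell of $W$ is one of $C_1,\dots,C_i$ or adjacent to one. So if $D\subseteq W$, then $D$ is adjacent to $T$. Otherwise, by optimality, some quotient path from $W$ to $\beta(Z)$ avoids $Z\setminus D$. It passes through $D$ just before it first enters $\beta(Z)$, and its part before $D$ lies in $T$. Again $D$ is adjacent to $T$. By equitability, each vertex of $D$ has a neighbor in $T$.
\end{proof}

We call $Z$ a \emph{hub cut}, $T$ its \emph{hub}, and the vertices of $L$ its \emph{legs}.

\paragraph{The rules.}
For a piece $X$, let $W$ be the union of its cells of size at most $M$. The selector $\Sel_k$ uses the first rule that applies.
\begin{enumerate}
\item If $X$ is not unbreakable, the batch is a cut of size at most $\theta$ whose regions all have at most $0.9|X|$ vertices.
\item If $X$ is thin, the batch is a hub cut, constructed as in Lemma~\ref{lem:hub}.
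\item If $\rho_X(W)\ge R$, the batch is a union of at most $R$ cells of $W$ that has rank at least $R$.
\item If $W\ne\emptyset$, the batch is an optimal cut for $W$.
\item Otherwise, branch on the single vertices of a smallest cell.
\end{enumerate}
Ties are broken by color names, so the selector is isomorphism-invariant. Every batch is nonempty and has at most $\theta$ vertices. The selector is defined on all graphs. It is computed from the quotient graph in polynomial time by listing the cuts of size at most $\theta$.

\subsection{Anchored Pieces}
From now on let $G\in\mathcal V_k$. The selector sees only separators that are unions of cells. The next lemma converts other separators into such cuts.

\begin{lemma}\label{lem:average}
Let $F$ be a frame of an unbreakable piece $X$, and let $Y\subseteq F$ be any vertex set with $20|Y|\le\theta$. Let $B$ be a union of components of $F-Y$ with $|B\cap X|\ge|X|/4$. Then the union of all cells $C$ with $d_B(C)\le1/20$ has rank at most $20|Y|$ in $F$.
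\end{lemma}
\begin{proof}
Choose $\tau$ uniformly in $[1/20,1/10]$, and let $Z_\tau$ be the union of the cells with $d_B(C)\le\tau<d_B(C)+d_Y(C)$. Its expected size is at most $20|Y|$, so fix $\tau$ with $|Z_\tau|\le20|Y|$. Call a cell dense if $d_B(C)>\tau$. By Lemma~\ref{lem:lift}, a neighbor of a dense cell is dense or lies in $Z_\tau$. The dense cells contain at least $|X|/4-|X|/10>0.1|X|$ vertices of $X$. So $\beta(Z_\tau)$ contains a dense cell, and therefore only dense cells.
\end{proof}

An unbreakable piece $X$ is \emph{anchored} in a frame $F$ if $\rho_F(F\setminus X)\ge R_0$.

\begin{lemma}\label{lem:persist}
Suppose $X$ is handled by Rule 2 or 3. Then every unbreakable piece $X'$ below $X$ in the recursion tree with $|X'|\ge|X|/2$ is anchored in the frame $X$.
\end{lemma}
\begin{proof}
Otherwise this frame of $X'$ has a cut of size less than $R_0$ whose big region $B$ lies in $X'$. We have $|B|>0.9|X'|\ge|X|/4$, and $B$ avoids the batch of $X$. Lemma~\ref{lem:average}, applied to the piece $X$, shows that this batch has rank less than $20R_0=R$. This contradicts its choice.
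\end{proof}

\begin{lemma}\label{lem:anchor}
Let $X$ be anchored in $F$.
\begin{enumerate}
\item[(i)] For every set $Y$ of at most $m$ vertices, some component of $F-Y$ contains more than $2|X|/3$ vertices of $X$.
\item[(ii)] The piece $X$ is thin.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose not. Since $|Y|\le|X|/12$, we can divide the components into two groups that each contain at least $|X|/4$ vertices of $X$. Indeed, for the first group take one component with that many vertices if there is one, and otherwise collect components greedily. Each singleton of $F\setminus X$ is missed by one of the groups. Lemma~\ref{lem:average} gives $\rho_F(F\setminus X)\le40m<R_0$, a contradiction.

(ii) Take a center $(A,U)$ for $X$. Let $Z_A$ be the union of the cells of $F$ that meet $A$ and have size at most $100a$, so $|Z_A|\le100a^2$. Let $Q$ be the quotient graph of $F-Z_A$. Call a cell $E\subseteq X$ of $Q$ \emph{branching} if $Q$ has three paths from $E$ to $F\setminus X$ that are disjoint apart from $E$.

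We claim that a branching cell $E$ has $\rho_F(E)\le20c$. A lift of any of the three paths meets $A$ with probability at most $a/(100a)$. Let $E'$ be the set of vertices of $E$ that start a lift avoiding $A$ for each of the three paths. Then $|E'|\ge0.97|E|$. Let $T_i$ be the union of these lifts of the $i$-th path, without their first vertices. The set $T_i$ is connected, because all its lifts end in the same singleton. Apply Lemma~\ref{lem:three} to $T_1,T_2,T_3$ and the single vertices of $E'$, and let $Y$ be the resulting set. The component of $F-Y$ given by (i) avoids $E'$, so it has density at most $0.03$ in $E$. The claim follows from Lemma~\ref{lem:average}.

Now let $D$ be any cell of $X$. If $D\subseteq Z_A$ or $D$ is branching, its rank is at most $b$. Otherwise Menger's theorem gives a connected set $\Omega\ni D$ in $Q$ that consists of cells of $X$ and has at most two neighboring cells in $Q$. Choose $\Omega$ maximal.

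Suppose a neighbor $E\subseteq X$ of $\Omega$ is not branching. Then $E$ lies in a set $\Omega'$ of the same kind. If $\Omega'$ has a neighbor in $\Omega$, then each of the two sets contributes at most one neighbor to $\Omega\cup\Omega'$. If not, then $\Omega\subseteq\Omega'$, because $\Omega$ is connected and adjacent to $E$. Both cases contradict maximality. So each neighbor of $\Omega$ is branching or a singleton.

Hence $Z_A$ and the neighbors of $\Omega$ together have rank at most $100a^2+40c=b$. The big region of an optimal cut for them meets $F\setminus X$, since $b<R_0$. It therefore avoids $\Omega$. Thus $\rho_X(D)\le\rho_F(D)\le b$.
\end{proof}

\subsection{Hub Cuts Make Progress}
Pieces are \emph{consecutive} if they occur in this order on a path from the root, with no other piece between them. The following lemma is the core of the proof.

\begin{lemma}\label{lem:core}
If $X_1,\dots,X_{a+3}$ are consecutive pieces that are all handled by Rule 2, then $|X_{a+3}|<0.9|X_1|$.
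\end{lemma}
\begin{proof}
Suppose not. Let $(A,U)$ be a center for $X_1$. In this proof a component is big if it contains more than half of $X_1$.

\emph{Step 1: a highly connected part that avoids $A$.}
Put $X=X_{a+2}$. By Lemmas~\ref{lem:persist} and~\ref{lem:anchor}(i), applied to $X_{a+3}$, deleting at most $m$ vertices from $X$ always leaves a component with more than $0.6|X_1|$ vertices. Since $X$ is thin, it has a cut $Z^*$ of size at most $ab$ with $\beta(Z^*)\cap A=\emptyset$. Let $J$ be the big component of $X-Z^*$. It lies in $\beta(Z^*)$, and $J-Y$ has a big component whenever $|Y|\le m_0$.

By Lemma~\ref{lem:lift}, $J$ has the same density in all cells of $\beta(Z^*)$. This density exceeds $0.6$, and the cells have size at least two. So the coloring of $X$ restricts to an equitable coloring of $J$ without singletons.

\emph{Step 2: a hub that is well connected to $J$.}
Let $Z_i$ be the hub cut of $X_i$ and $\beta_i$ its big region in $X_i$. The piece $X_{i+1}$ is connected and large and avoids $Z_i$, so it lies in $\beta_i$. Hence the hubs of $X_1,\dots,X_{a+1}$ are pairwise disjoint. Fix $i\le a+1$ such that the hub $T$ of $X_i$ avoids $A$, and let $L$ be its set of legs. Put
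\[ H=(\beta_i\cup L)\setminus(Z^*\cup A). \]
This set contains $J$ and avoids $T$. Let $\gamma$ be the rank in $H$ for the discrete coloring, with reference set $X_1$ and $s=m_0$.

We claim $\gamma(L\cap H)=\infty$. Otherwise the big component $B$ of $H-Y$ avoids $L$ for some $Y$ with $|Y|\le m_0$. Then $B$ avoids $Z_i$, and its neighbors in $X_i$ lie in $Y\cup Z^*\cup A\cup(Z_i\setminus L)$. This set has at most $2m$ vertices. Lemma~\ref{lem:average} gives $\rho_{X_i}(Z_i)\le40m<R$, a contradiction.

The hub has at most $b$ components, and $bc\le m_0$. So some component $T_0$ satisfies $\gamma(L\cap H\cap N(T_0))>c$. By Lemma~\ref{lem:rank}(iii) there is a set $L_0\subseteq L\cap H\cap N(T_0)$ with $|L_0|=\gamma(L_0)=c+1$.

\emph{Step 3: potentials are confined.}
Let $u\ne v$ be any two vertices of $J$ with the same color. Apply Lemma~\ref{lem:potential} to $J$, and put $S=V^+\cup V^-$. Every vertex $x\in N_H(S)$ is adjacent to both $V^+$ and $V^-$. For $x\in J$ this follows from the equation at $x$, since $\varphi(x)=0$. If $x\notin J$, then $x\notin X$, because $x\notin Z^*$. So $x$ is adjacent to an entire cell that meets $S$, and $\varphi$ sums to zero on this cell.

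Suppose $\gamma(N_H[S])>c$. Then no $c$ vertices separate $L_0$ from $N_H[S]$ in $H$, since both sets would meet the big component. By Menger's theorem there are $c+1$ disjoint paths between them. Stop each at its first vertex in $N_H[S]$. As $L_0\cap J=\emptyset$, the paths avoid $S$. Each is adjacent to $T_0$, $V^+$ and $V^-$. Lemma~\ref{lem:three}, applied with their first vertices, gives $\gamma(L_0)\le c$, a contradiction. We conclude:
\begin{equation}\label{eq:confined}
\text{for some $Y\subseteq J$ with $|Y|\le c$, the big component of $J-Y$ avoids $N_J[S]$.}
\end{equation}

\emph{Step 4: choosing $u$.}
Let $\Sigma_J$ be the graph on $U\cap J$ in which two vertices are adjacent if they are adjacent in $J$ or are neighbors of the same component of $J-U$. Each such component lies in a flap, so $\Sigma_J$ is a subgraph of $\Sigma^*$. For $Y\subseteq U\cap J$ with $|Y|\le m_0$, the big component of $J-Y$ does not lie in a flap. It thus intersects $U$ in a component of $\Sigma_J-Y$. Lemma~\ref{lem:grid} applies to these components and gives a $w\times w$ grid minor of $\Sigma_J$.

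Embed $\Sigma^*$ in a surface of Euler genus at most $k$. Contracting spanning trees of the branch sets embeds the grid. By Lemma~\ref{lem:disc}, a subgrid of side $6c+3$ lies in a disc bounded by its outer cycle. The tree of its central branch set contains a vertex $u$ with three paths in $\Sigma_J$ that share only $u$ and run along the central row or column to that outer cycle. By Step 1, some other vertex $v\in J$ has the color of $u$. Take $\varphi$ and $Y$ as in \eqref{eq:confined} for this pair.

Obtain $Y'\subseteq U\cap J$ from $Y$ by replacing each vertex outside $U$ by the neighbors of its component of $J-U$. Then $|Y'|\le3c$. The big component of $J-Y'$ avoids $Y$, so it lies in the big component of $J-Y$. Hence $\varphi$ vanishes on it and on its neighbors in $J$. These vertices include all $\Sigma_J$-neighbors of its vertices in $U$.

On each of the four sides of $u$, the subgrid has $3c+1$ rows or columns. Choose on each side one whose entire row or column in the grid minor avoids $Y'$. The four choices bound a rectangle around $u$. Let $\Gamma$ be the union of the branch sets on this rectangle. Then $\varphi$ vanishes on $\Gamma$ and on all $\Sigma_J$-neighbors of $\Gamma$. The rectangle bounds a disc containing $u$. So the component of $u$ in $\Sigma^*-\Gamma$, together with $\Gamma$ contracted to one vertex, is a planar graph $\Delta$.

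\emph{Step 5: a $K_{3,3}$ minor of $\Delta$.}
Follow the three paths from $u$ until they reach $\Gamma$. Let $z_1,z_2,z_3$ be the successors of their last vertices with $\varphi\ne0$. These are distinct and lie outside $\Gamma$. Let $\Gamma'$ consist of $\Gamma$ and the parts of the paths after the $z_j$. This set is connected, avoids $S$, and is adjacent to every $z_j$.

On a component $O$ of $J-U$, solving the equations of Lemma~\ref{lem:potential} gives
\[ \varphi(y)=\sum_{x\in N_J(O)}p(y,x)\,\varphi(x)-g(y)\qquad(y\in O). \]
Here $p(y,x)>0$ is the probability that a random walk in $J$ from $y$ first leaves $O$ at $x$. The term $g(y)$ is the expected number of visits to $v$ before leaving, divided by the degree of $v$. It is positive if $v\in O$ and zero otherwise. The values of $\varphi$ on $N_J(z_j)$ sum to zero. Substituting, we obtain
\[ \sum_{x\in N_{\Sigma_J}(z_j)}\omega_x\,\varphi(x)=g_j \]
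with all $\omega_x>0$ and $g_j\ge0$. Moreover, $g_j>0$ only if $v$ lies in a component of $J-U$ adjacent to $z_j$.

The left side has a nonzero term, so $z_j$ has a $\Sigma_J$-neighbor in $V^+$. Suppose it has none in $V^-$. Then $g_j>0$, so $z_j$ is adjacent to the component $O$ of $J-U$ that contains $v$. No neighbor of $O$ lies in $V^-$, and hence $V^-\subseteq O$.

Accordingly, if $V^-$ meets $U$, put $V^*=V^-\cap U$. Otherwise let $V^*$ consist of the star vertex of the flap containing $v$. In both cases $V^*$ is connected in $\Sigma^*$ and adjacent to all three $z_j$. The sets $V^+\cap U$, $V^*$, $\Gamma'$ and the vertices $z_1,z_2,z_3$ now form a $K_{3,3}$ minor of the planar graph $\Delta$. This is the desired contradiction.
\end{proof}

\subsection{Pieces with Large Cells}
For a piece handled by Rule 4, let $\beta_X$ be the big region of its batch. For a piece handled by Rule 5, let $\beta_X=X$. In both cases $\beta_X$ is connected in the quotient graph, and all its cells have more than $M$ vertices.

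\begin{lemma}\label{lem:boundary}
If $X$ is handled by Rule 4 or 5, then $|N_G(\beta_X)|<2R$. Each vertex of $N_G(\beta_X)$ is adjacent to at least a $1/R$ fraction of some cell of $\beta_X$.
\end{lemma}
\begin{proof}
The neighbors of $\beta_X$ inside $X$ lie in the batch, which has fewer than $R$ vertices. The piece is not thin, so by Lemma~\ref{lem:anchor} it is not anchored in $V(G)$. Thus this frame has a cut $Z$ of size less than $R_0$ whose big region lies in $X$. No cell of $\beta_X$ fits into $Z$, so $\beta_X\subseteq\beta(Z)$. Hence all neighbors of $\beta_X$ outside $X$ lie in $Z$. This proves the bound. Every neighbor lies in a cell of the frame of size less than $R$, so the second statement follows from equitability.
\end{proof}

\begin{lemma}\label{lem:shrink}
If $X_1,\dots,X_\ell$ are consecutive pieces with $|X_\ell|\ge(1-\frac1{4R})|X_1|$, then $\ell\le4R+a+4$.
\end{lemma}
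\begin{proof}
Only $X_\ell$ can be handled by Rule 1. If $X_i$ is handled by Rule 2 or 3, then $X_{i+1},\dots,X_{\ell-1}$ are anchored by Lemma~\ref{lem:persist}. They are thus thin and handled by Rule 2, so Lemma~\ref{lem:core} gives $\ell\le i+a+3$. It remains to show $j\le4R$ whenever $j<\ell$ and $X_1,\dots,X_j$ are handled by Rules 4 and 5.

For $i\le j$, let $J_i$ be the component of $\beta_{X_i}$ that contains $X_{i+1}$. Then $N_G(J_i)\subseteq N_G(\beta_{X_i})$, so $|N_G(J_i)|<2R$. Let $i+2\le j$. The set $J_{i+2}\subsetneq J_i$ has density at least $1-\frac1{4R}$ in some cell of $\beta_{X_i}$. By Lemma~\ref{lem:lift}, its density in every cell of $\beta_{X_i}$ is at least
\[ 1-\frac1{4R}-\frac{2R}{M}>1-\frac1R. \]
So $N_G(J_i)\subseteq N_G(J_{i+2})$ by Lemma~\ref{lem:boundary}. The inclusion is strict, since $J_i$ is connected and thus contains a neighbor of $J_{i+2}$. The neighborhoods of $J_1,J_3,J_5,\dots$ therefore have distinct sizes below $2R$, and $j\le4R$.
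\end{proof}

\begin{lemma}\label{lem:product}
On every path from the root, the product of the sizes of the cells selected by Rule 5 is at most $n^{4R}$.
\end{lemma}
\begin{proof}
Let $X$ be a piece on the path that is handled by Rule 5, and let $s_X>M$ be the size of its smallest cell. Let $X'$ be a later such piece with $|X'|>2R|X|/s_X$. Then $X'$ has density more than $2R/s_X$ in some cell of $X$. As $|N_G(X')|<2R$, Lemma~\ref{lem:lift} shows that $X'$ meets every cell of $X$. So $N_G(X)\subseteq N_G(X')$, and the inclusion is strict because $X$ is connected.

Assign to $X$ the interval $\bigl(\log(2R|X|/s_X),\,\log|X|\bigr]\subseteq(0,\log n]$. We have just shown that pieces with the same value of $|N_G(X)|$ have disjoint intervals. There are at most $2R$ such values, so $\sum_X\log(s_X/2R)\le2R\log n$. Finally, $s_X>4R^2$ implies $s_X/2R\ge\sqrt{s_X}$.
\end{proof}

\subsection{Tree Size and Exact Ensembling}

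\begin{theorem}\label{th:main}
Fix $k$, and let $G\in\mathcal V_k$ be a colored graph on $n\ge2$ vertices. In the recursion tree for $\Sel_k$, every root-to-leaf path individualizes $O_k(\log n)$ vertices. The tree has $n^{O_k(1)}$ nodes and can be computed in time $n^{O_k(1)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shrink}, a path contains $O_k(\log n)$ pieces. Each individualizes at most $\theta$ vertices, which proves the first claim. Rules 1--4 create at most $\theta!$ branches, and calls that are not pieces have one branch. By Lemma~\ref{lem:product}, the product of the numbers of branches along any path is at most
\[ P=(\theta!)^{O_k(\log n)}\,n^{4R}=n^{O_k(1)}. \]
Fix a vertex $y$. The calls that contain $y$, together with their branches, form a subtree in which each branch has at most one child. A walk that chooses branches uniformly reaches each leaf of this subtree with probability at least $1/P$. So the subtree has at most $P$ leaves, and its height is $O(n)$. Summing over $y$ gives $O(n^2P)$ nodes. Each node takes polynomial time.
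\end{proof}

The \emph{table} of a branch $\nu$ of a call $(X,\pi)$ lists, for each color of $\pi_\nu$, its number of vertices and its color under $\pi$. It also lists the number of edges between any two colors of $\pi_\nu$. A singleton is adjacent to all or none of each cell. Hence the table and the multiset of isomorphism types of the branch's child calls determine the isomorphism type of $(X,\pi)$.

Encode a call by the lexicographically least pair, over its branches, of a table and the sorted list of the children's codes. This code has polynomial length, is isomorphism-invariant, and determines the call up to isomorphism. So by Theorem~\ref{th:main}, IR with component recursion computes canonical forms on $\mathcal V_k$ in polynomial time.

Replacing the minimum by an average gives a network. Let $r_\nu$ be the sum readout of an MPNN on $X$ whose input features are one-hot encodings of $\pi$ and $\pi_\nu$. The \emph{componentwise ensemble} computes
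\[ h(X,\pi)=\mathbb E_\nu\Bigl[\MLP\Bigl(r_\nu,\sum_{(X',\pi')}h(X',\pi')\Bigr)\Bigr]. \]
Here $\nu$ is a uniform branch, the sum ranges over its child calls, and $\MLP$ is a multilayer perceptron. All calls share their parameters. The output is a linear function of the value at the root.

\begin{corollary}\label{cor:gnn}
For all parameter values, the componentwise ensemble for $\Sel_k$ is isomorphism-invariant. On $n$-vertex graphs in $\mathcal V_k$ it can be evaluated exactly with $n^{O_k(1)}$ evaluations of the MPNN and the perceptron. For every $n$, every invariant real function on colored $n$-vertex graphs is computed exactly by some such network.
\end{corollary}
\begin{proof}
The recursion tree is isomorphism-invariant, and we need one evaluation of each network per branch. This gives the first two claims. For the third, note that only finitely many inputs occur for fixed $n$, and that a perceptron can interpolate any function on a finite set. Choose the MPNN so that $r_\nu$ encodes the table, for which one layer suffices. Let the perceptron map a table, together with the sum of the one-hot vectors of the children's isomorphism types, to the one-hot vector of the type that they determine. By induction, all branches of a call return the one-hot vector of its type, and so does their average. Every invariant function is linear in the vector at the root.
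\end{proof}

The last consequence concerns plain color refinement, without recursion.

\begin{corollary}\label{cor:sep}
Every colored $n$-vertex graph $(G,\pi)$ with $G\in\mathcal V_k$ has a sequence $\nu$ of $O_k(1)$ vertices such that deleting the singletons of $\CR(G,\pi,\nu)$ leaves only components with at most $n/2$ vertices.
\end{corollary}
\begin{proof}
Starting at the root, choose any branch and continue with a child call on more than $n/2$ vertices as long as there is one. Deleting all singletons found on this path leaves components of size at most $n/2$. By Lemma~\ref{lem:shrink}, the path contains $O_k(1)$ pieces. Let $\nu$ list the vertices individualized on it and one vertex $y$ of its last call. Put $\sigma=\CR(G,\pi,\nu)$.

We claim that every call on the path is a union of cells of $\sigma$, and that $\sigma$ refines its coloring. If this holds for a call, then $\sigma$ is equitable on it and so refines the coloring of the chosen branch. In particular, the deleted vertices are singletons of $\sigma$. The next call is the component of the singleton $y$ in what remains, which is a union of cells by equitability. This proves the claim, and the corollary follows.
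\end{proof}

\section{Discussion}
Component recursion cannot simply be omitted, even for planar graphs. Take the disjoint union of $t$ triangles and $t$ four-cycles. In an ordinary IR tree with color refinement, the untouched cycles always form one cell. The first $t$ times this cell is selected, either kind of cycle can be chosen. So for every selector there are at least $2^t$ leaves that are pairwise inequivalent under automorphisms. This is the reason for averaging component by component instead of over whole IR walks.

The logarithmic depth is optimal. Replace each vertex of a path on $t$ vertices by a pair of nonadjacent twins, and give each pair its own color. The resulting graph is planar. Individualizing a vertex splits only its own pair, since swapping any other pair is an automorphism. So every selector individualizes at least $\log_2 t$ vertices on some path of the recursion tree.

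Our results have two main limitations. First, the constants come from the grid theorem and are far too large for practice. The theorem concerns $\Sel_k$ and gives no bound for the selectors of existing solvers. Second, we do not cover all proper minor-closed classes. Three connected sets can run along a vortex and touch many common neighbors, so Lemma~\ref{lem:three} has no direct analogue there. We do not know whether Theorem~\ref{th:main} holds for $K_8$-minor-free graphs.

\section{Conclusion}
On vortex-free classes, individualization with component recursion can replace higher-dimensional WL at polynomial cost. The choice of cells needs only information that color refinement already provides. This gives a worst-case guarantee for the IR paradigm on these classes and makes exact ensembling polynomial. It remains to handle vortices and to find a simple selector with a small exponent on planar graphs.

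\end{document}
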